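# Error floors in large scale correlation detection

Claude

*Autonomous unpublished manuscript*

***Abstract*—This work determines how small the Type II error of the squared distance test of Bassi and Hero can be when the number $p$ of variates grows and the number $n\ge3$ of samples is fixed. We consider Gaussian alternatives whose expected average sample correlation is at least $\gamma\in(0,1/2]$. For every admissible vanishing threshold, the worst-case error has a positive upper limit, whose $n$-th root is of exact order $\min\{1,\log(1/\gamma)/n\}$. The lower bound extends to every test based on the U-scores that, like this one, keeps its level when the variates are independent but the samples of each are arbitrarily correlated. The floor of the squared distance test persists under any lower bound $o(1/\log p)$ on the eigenvalues of the correlation matrix, and disappears under a constant one.**

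## I. Introduction

In gene expression studies, sensor networks and short economic panels, the number $p$ of variates is very large and the number $n$ of samples is small. It is natural to ask how far more variates can make up for missing samples when one tests for correlation.

Bassi and Hero [1] proposed two tests for this regime, both built on the U-scores of [2]. The first thresholds the average squared distance between scores. Its signal parameter $\gamma$ is the expected average sample correlation, and [1, Prop. 5] asserts that its Type II error decays exponentially in $p^2$ for fixed $n$ and $\gamma$. The second thresholds the empirical entropy of the quantized scores.

The first statistic is an affine function of Pesaran's CD statistic [3], a standard diagnostic for short panels. The CD test is known to lose power when the average correlation is zero [4], and to over-reject after common factors have been estimated [5]. Tests that allow serial correlation are studied in [6], and minimax separation rates in [7], [8], all with $n\to\infty$. The lower bounds of [9] concern structured alternatives with known variances. To our knowledge, the worst-case error for fixed $n$ and a fixed positive average correlation has not been determined.

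We show that this error does not vanish, contrary to [1, Prop. 5], and we find its order. Let $n\ge3$ and $0<\gamma\le1/2$, and let the threshold satisfy $2/(p-1)\le\tau_p\to0$. Let $\beta$ be the upper limit, as $p\to\infty$, of the largest Type II error over Gaussian alternatives with signal at least $\gamma$. Then

$$\frac14\min\Big\{1,\frac{c\log(1/\gamma)}{n}\Big\}^n\le\beta\le\Big(\frac{C\log(1/\gamma)}{n}\Big)^n, \tag{1}$$

where $c,C>0$ are universal constants. The lower bound extends, with the factor $1/4$ adjusted to the level, to all tests on the U-scores that remain valid under arbitrary serial correlation. The squared distance test is therefore minimax in that class, up to the constants in (1). Tests that exploit the independence of the samples need not belong to the class.

Section II describes the geometry of the scores. Section III-A proves the lower bound in (1), and Section III-B the upper bound. Section III-C gives an error floor for the entropy test. Section IV works out two examples, and the Appendix contains the technical lemmas.

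## II. The geometry of the scores

### A. U-scores and average correlation

Throughout, $d=n-1\ge2$. Let $\mathbf H$ be a $d\times n$ matrix with orthonormal rows orthogonal to $\mathbf 1$. Let $x_1,\dots,x_p$ be the columns of $\mathbf H\mathbb X$, where $\mathbb X$ is the $n\times p$ data matrix. The U-scores are $U_i=x_i/\|x_i\|$, and $U_i^TU_j$ is the sample correlation of variates $i$ and $j$.

In the *Gaussian model* the rows of $\mathbb X$ are i.i.d. normal, with nonsingular correlation matrix $R$. The scores do not depend on the means and variances. We may thus assume that $[x_1,\dots,x_p]$ has $d$ independent $N(0,R)$ rows. The parameter of [1, Prop. 4] is

$$\gamma(R)=\frac1{p(p-1)}\sum_{i\ne j}\mathbb E[U_i^TU_j].$$

We write $\bar\rho$ for the average off-diagonal entry of $R$. By Schur's theorem, the entrywise powers of $R$ are positive semidefinite.

**Proposition 1.** *In the Gaussian model, $\mathbb E[U_i^TU_j]=\sum_{l\ge0}a_lR_{ij}^{2l+1}$, where $a_l\ge0$, $\sum_la_l=1$, and*

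$$\sum_{l\ge L}a_l\le2\cdot4^{-L},\qquad 1\le L\le d/8. \tag{2}$$

*If $\bar\rho\ge0$, then*

$$\gamma(R)\ge\max\Big\{\frac{\bar\rho}2-\frac1{p-1},\ 1-\pi\sqrt{\frac{1-\bar\rho}2}\Big\}. \tag{3}$$

*Proof:* Put $D=d/2$, and let $(\cdot)_l$ be the rising factorial. The classical series for the mean sample correlation [10] has coefficients

$$a_l=a_0\frac{(1/2)_l^2}{l!\,(D+1)_l},\qquad a_0=\frac{(\mathbb E\|x_1\|)^2}{d}.$$

Letting $R_{ij}\to1$ gives $\sum a_l=1$. Since $\operatorname{var}\|x_1\|\le1$, we have $a_0\ge1/2$. For $d\ge8$ and $t_l=l!/(D)_l$,

$$a_l\le\frac{l!}{(D+1)_l}=\frac D{D-1}(t_l-t_{l+1}).$$

The sum in (2) is therefore at most $2t_L\le2(L/D)^L\le 2\cdot4^{-L}$.

The off-diagonal entries of each entrywise power of $R$ sum to at least $-p$. With $a_0\ge1/2$, this gives the first bound in (3). For the second, let $\Theta$ be the angle between $x_i$ and $x_j$. Computing in two ways the probability that a uniformly random hyperplane through the origin separates them gives $\mathbb E\Theta=\arccos R_{ij}$. Hence

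$$1-\mathbb E\cos\Theta\le\mathbb E\Theta\le\pi\sqrt{(1-R_{ij})/2}.$$

Average over the pairs and apply Jensen's inequality. ■

### B. Mixtures of off-center spheres

Seen from the origin, an off-center sphere does not look symmetric. In odd dimension, however, its asymmetry is a polynomial in the displacement, in the spirit of Archimedes' theorem on spherical zones. Finitely many moment conditions then cancel it exactly.

**Proposition 2.** *Let $k\ge3$ be odd, and let $\omega$ be uniform on the unit sphere of $\mathbb R^k$. Let $z$ be an independent real random variable such that*

$$|z|\le1/\delta,\qquad \mathbb Ez=\mathbb Ez^3=\dots=\mathbb Ez^{k-2}=0. \tag{4}$$

*If $\|v\|<\delta$, then $(zv+\omega)/\|zv+\omega\|$ has the same law as its negative.*

*Proof:* Fix $b$ with $\|b\|<1$ and a unit vector $u$. Put $t=u^Tb$ and $\Delta=1-\|b\|^2+t^2$. The ray in direction $u$ meets the unit sphere centered at $b$ at distance $t+\sqrt\Delta$. The cosine of its angle with the normal is $\sqrt\Delta$. Relative to the uniform law, the direction of $b+\omega$ thus has density $f_b(u)=(t+\sqrt\Delta)^{k-1}/\sqrt\Delta$, and

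$$f_b(u)-f_b(-u)=2\sum_{j\text{ odd}}\binom{k-1}{j}t^j\Delta^{(k-2-j)/2}.$$

The exponents of $\Delta$ are nonnegative integers. For $b=zv$, the right side is an odd polynomial in $z$ of degree at most $k-2$. Its expectation vanishes by (4). ■

## III. Error floors

A test is a possibly randomized function of $U_1,\dots,U_p$, and may use the labels. The hypotheses are

$$\begin{cases}\mathcal H_0:&\text{the joint law of the scores is invariant under }U_i\mapsto-U_i\text{ for each }i,\\ \mathcal H_1:&\text{the Gaussian model holds with }\gamma(R)\ge\gamma.\end{cases}$$

The null contains the uniform law considered in [1], and all i.i.d. elliptical samples with diagonal dispersion matrix. It also contains independent centered Gaussian columns with arbitrary covariance matrices. Conversely, each law in $\mathcal H_0$ is a mixture of laws of this last kind, with covariances of rank one. Keeping the level on $\mathcal H_0$ is thus equivalent to keeping it under arbitrary serial correlation.

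The *error floor* of a sequence of tests is

$$\beta=\limsup_{p\to\infty}\ \sup_{R:\,\gamma(R)\ge\gamma}\mathbb P_{\rm II}(R). \tag{5}$$

We abbreviate $\Lambda=\log(1/\gamma)$.

Let $T$ be the average of $\|U_i-U_j\|^2$ over $i<j$. The squared distance test accepts when $|T-2|\le\tau_p$. As in [1], a threshold is admissible if $\tau_p\ge2/(p-1)$. With $S=\sum_iU_i$, the acceptance event is then

$$A_p=\big\{\|S\|^2\le p+\tau_p\,p(p-1)/2\big\}. \tag{6}$$

Under $\mathcal H_0$ we have $\mathbb E\|S\|^2=p$, so Markov's inequality gives

$$\mathbb P_{\rm I}\le\big(1+\tau_p(p-1)/2\big)^{-1}\le1/2. \tag{7}$$

In particular, $\mathbb P_{\rm I}\to0$ if $p\tau_p\to\infty$.

### A. The converse

**Proposition 3.** *Let $n\ge3$ and $0<\gamma<1$. Every sequence of tests with Type I error at most $\alpha+o(1)$ uniformly over $\mathcal H_0$, where $0\le\alpha<1$, satisfies*

$$\beta\ge\frac{1-\alpha}2\Big(\frac{(1-\gamma)^3}{700\,n}\Big)^n, \tag{8}$$

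$$\beta\ge\frac{1-\alpha}2\min\Big\{1,\frac{c\Lambda}n\Big\}^n\quad\text{if }\gamma\le\tfrac12, \tag{9}$$

$$\beta\ge(1-\alpha)\big(1-8^n\gamma^{1/8}\big), \tag{10}$$

*where $c>0$ is universal. For any positive sequence $\kappa_p=o(1/\log p)$, these bounds also hold when (5) is restricted to $R\succeq\kappa_p\mathbf I$.*

*Proof:* Put $k=2d-1$ and fix $\delta>0$. Lemma 7 provides a nonzero, finitely valued $z$ that satisfies (4), together with lower bounds on $\nu=\mathbb E[z/\sqrt{1+z^2}]$.

*The model.* Draw i.i.d. copies $(z_i,\omega_i)$ of the pair $(z,\omega)$ in Proposition 2. Given these loadings, let the rows of $\mathbb X$ be independent copies of the vector with entries

$$X_i=z_i(\xi_0+\sigma_p\varepsilon_i)+\omega_i^T\xi,\qquad 1\le i\le p. \tag{11}$$

Here $\xi_0$, the $\varepsilon_i$ and $\xi\in\mathbb R^k$ are independent standard normal, and $0<\sigma_p^2=o(1/\log p)$. This is a Gaussian model with a random correlation matrix $R$. For large $p$ we have $R\succeq c_z\sigma_p^2\mathbf I$, where $c_z>0$ depends only on the law of $z$. The choice $\sigma_p^2=\kappa_p/c_z$ meets the eigenvalue restriction.

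For $i\ne j$ we have $R_{ij}=b_i^Tb_j$, where $b_i=(z_i,\omega_i)/\sqrt{1+(1+\sigma_p^2)z_i^2}$. By the law of large numbers, $\bar\rho\to\nu^2$ in probability. By (3), $\gamma(R)\ge\gamma$ with probability tending to one, provided that

$$\gamma<\max\Big\{\nu^2/2,\ 1-\pi\sqrt{(1-\nu^2)/2}\Big\}. \tag{12}$$

*Reduction to the null.* Multiplying the data by $\mathbf H$ gives $x_i=z_i(g+\sigma_pe_i)+G\omega_i$. The entries of $g,e_i\in\mathbb R^d$ and $G\in\mathbb R^{d\times k}$ are i.i.d. standard normal and independent of the loadings. Thus

$$x_i=G(z_iv_i+\omega_i),\qquad v_i=G^T(GG^T)^{-1}(g+\sigma_pe_i).$$

Condition on $g,G,e_1,\dots,e_p$. The scores are then independent. On the event $E_p=\{\max_i\|v_i\|<\delta\}$, each of them is symmetric by Proposition 2. Their conditional law belongs to $\mathcal H_0$, so the test accepts with conditional probability at least $1-\alpha-o(1)$.

Since $\sigma_p\max_i\|e_i\|\to0$ in probability,

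$$\mathbb P(E_p)\to q(\delta):=\mathbb P\big(g^T(GG^T)^{-1}g<\delta^2\big).$$

The average of $\mathbb P_{\rm II}(R)$ over the loadings is therefore at least $(1-\alpha)q(\delta)-o(1)$. Under (12) we conclude that

$$\beta\ge(1-\alpha)\,q(\delta). \tag{13}$$

By Hotelling's theorem [11, Sec. 5.2], $g^T(GG^T)^{-1}g$ is distributed as the ratio of independent $\chi^2_d$ and $\chi^2_{k-d+1}$ variables. Here $k-d+1=d$, so its square root has density proportional to $t^{d-1}(1+t^2)^{-d}$. Consequently $q(\delta)+q(1/\delta)=1$. Rescaling the integral and comparing with $q(1)=1/2$ gives

$$\tfrac12\delta^d\le q(\delta)\le\tfrac12(2\delta)^d,\qquad\delta\le1. \tag{14}$$

*Choice of $\delta$.* First take $\delta=(1-\gamma)^3/(343k)$. Lemma 7 gives

$$\pi\sqrt{(1-\nu^2)/2}\le2\pi(k\delta)^{1/3}<1-\gamma.$$

Hence (12) holds, and (13) and (14) yield (8).

For $\gamma<1/288$ we may instead take $\delta=\sinh\theta$, with $\theta=\log(1/(288\gamma))/(8d)$. Lemma 7 gives $\nu^2/2\ge e^{-8(d-1)\theta}/288>\gamma$, so (12) holds again. If $\gamma\le288^{-2}$, then $\delta\ge\Lambda/(16n)$, and (9) follows. For $288^{-2}<\gamma\le1/2$, (9) follows from (8).

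Finally, (10) is trivial unless $8^n\gamma^{1/8}<1$. In that case $e^\theta>8$, so $\delta\ge e^\theta/4>1$. By (14),

$$1-q(\delta)\le\tfrac12(8e^{-\theta})^d=\tfrac12\,8^d(288\gamma)^{1/8}\le8^n\gamma^{1/8}.\qquad ■$$

By (7), Proposition 3 applies to the squared distance test with $\alpha=1/2$, for all admissible thresholds. This proves the lower bound in (1). The floor is positive even for $\gamma$ close to one.

The Type II bound in [1, Prop. 5] therefore cannot hold. Its derivation relies on the negative association of the pairwise distances [1, Lemma 8], which fails already for three independent uniform scores. Their three distances are all below $\epsilon$ with probability of order $\epsilon^{2(d-1)}$, whereas negative association would force $O(\epsilon^{3(d-1)})$.

### B. The empirical squared distance test

No Gaussian alternative is substantially harder than (11). The proof shows that the test can accept only if the norms $\|x_i\|$ differ by a factor of order $n/\Lambda$, and then bounds the probability of such a spread.

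**Proposition 4.** *Let $n\ge3$, $0<\gamma\le1/2$ and $2/(p-1)\le\tau_p\to0$. The squared distance test satisfies $\beta\le(C\Lambda/n)^n$, where $C$ is universal.*

*Proof:* Take any sequence of matrices $R$ with $\gamma(R)\ge\gamma$. Call a sequence of random variables $Y_p$ *negligible* if $1_{A_p}Y_p\to0$ in probability. By (6), $\|S\|/p$ is negligible.

Set $N=d-2$ and $L=\lceil\log_4(32/\gamma)\rceil\le6\Lambda$. Let $C_0\ge8$ be the constant of Lemma 10. If $N<C_0L$, the claimed bound exceeds one for a large enough $C$. Assume therefore that $K=\lfloor N/(C_0L)\rfloor\ge1$.

Define a seminorm on $\mathbb R^p$ by

$$\|v\|_*^2=\frac1{p^2}\sum_{l<L}a_l\sum_{i,j}v_iv_jR_{ij}^{2l+1}.$$

Proposition 1 gives

$$\|v\|_*\le\frac1p\sum_i|v_i|,\qquad\|\mathbf 1\|_*\ge\sqrt{\gamma-2\cdot4^{-L}}\ge\gamma. \tag{15}$$

Put $w_i=1/\|x_i\|$, and let $V_l$ be the quantity in Lemma 9. For $l\ge L$, expanding $(1+2R_{ij}^2)^l$ and using Schur's theorem gives $\|(w_i^{2l+1})_i\|_*^2\le V_l$. By Lemma 9, this is negligible when $2l+1\le N$.

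Now let

$$W=4\Big(\frac1p\sum_iw_i^N\Big)^{1/N},\qquad s_i=w_i/W,$$

and let $Q$ be the polynomial of Lemma 10 for $K$ and $L$. It contains only monomials $s^{2l+1}$ with $l\ge L$ and $2l+1\le N$. The power mean inequality gives $1/W\le p^{-1}\sum_i\|x_i\|$, which is bounded in probability. Hence

$$\|(Q(s_i))_i\|_*\ \text{is negligible.} \tag{16}$$

On the other hand, for every $s>0$,

$$|1-Q(s)|\le4^{-L}+2(2s)^N+2(Ks)^{-N}.$$

For $s\le1$ this follows from Lemma 10. For $s>1$ it follows from Chebyshev's bound $|Q(s)|\le(2s)^N$, valid for polynomials of degree at most $N$ that are bounded by one on $[-1,1]$. Averaging over $i$ gives

$$\frac1p\sum_i|1-Q(s_i)|\le4^{-L}+2^{1-N}+2(4/K)^NB,\qquad B=\frac1{p^2}\sum_{i,j}\frac{\|x_i\|^N}{\|x_j\|^N}. \tag{17}$$

The first two terms sum to at most $3\gamma/32$. Combine (15)–(17) with the triangle inequality. On $A_p$, outside an event of vanishing probability, we obtain

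$$B\ge\frac\gamma4\Big(\frac K4\Big)^N. \tag{18}$$

To bound $\mathbb EB$, write $x_i=R_{ij}x_j+\sqrt{1-R_{ij}^2}\,y$, with $y$ standard normal and independent of $x_j$. Then $\|x_i\|^2\le\|x_j\|^2+\|y\|^2$. The ratio $\|x_j\|^2/(\|x_j\|^2+\|y\|^2)$ has the Beta$(D,D)$ law, with $D=d/2$. Since $N/2=D-1$,

$$\mathbb EB\le\frac{\int_0^1(1-t)^{D-1}dt}{\int_0^1(t(1-t))^{D-1}dt}\le\frac{1/D}{2\int_0^{1/2}(t/2)^{D-1}dt}=2^N.$$

Apply Markov's inequality to (18), and use $4/\gamma\le2^N$, $K\ge N/(2C_0L)$ and $N\ge n/2$:

$$\limsup_p\mathbb P(A_p)\le\frac4\gamma\Big(\frac8K\Big)^N\le\Big(\frac{32C_0L}N\Big)^N\le\Big(\frac{384C_0\Lambda}n\Big)^{n-3}.$$

As $n^3\le3^n$, the claim holds with $C=1152C_0$. ■

This completes the proof of (1). For $\gamma\le1/2$ and vanishing Type I error on $\mathcal H_0$, a number of samples of order $\log(1/\gamma)$ is thus necessary and sufficient to bring the floor below $1/4$.

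The smallest eigenvalue in model (11) tends to zero, although it may do so slowly. Some decay is unavoidable.

**Proposition 5.** *Fix $n\ge3$ and $\gamma,\kappa\in(0,1)$, and let $2/(p-1)\le\tau_p\to0$. The Type II error of the squared distance test tends to zero uniformly over Gaussian models with $\gamma(R)\ge\gamma$ and $R\succeq\kappa\mathbf I$.*

*Proof:* Take any sequence of such models. Write $x_i=y_i+\sqrt\kappa\,e_i$, where the $e_i$ are i.i.d. standard normal and independent of $(y_i)_i$. Let $J(y)=\mathbb E[U_i\mid y_i=y]$. As a Gaussian convolution, $J$ is entire, and $\|J(y)\|\le\exp(\|\operatorname{Im}y\|^2/(2\kappa))$. With $(y_i')_i$ an independent copy of $(y_i)_i$, put

$$f_p(t)=\frac1p\sum_iJ(y_i\cos t+y_i'\sin t).$$

Conditional independence gives $\mathbb E\|S/p-f_p(0)\|^2\le1/p$.

On the strip $\sinh^2(\operatorname{Im}t)<\kappa/2$ we have $\mathbb E\|f_p(t)\|\le2^{d/2}$. By the mean value inequality and Montel's theorem, the $f_p$ are tight as random holomorphic functions on this strip. Let $f$ be a subsequential limit in law. It is stationary along the real axis, $f(0)$ and $f(\pi/2)$ are independent, and $\mathbb E\|f(0)\|^2\ge\gamma$.

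Unless $f\equiv0$, its zeros are isolated. Stationarity and Fubini's theorem therefore give

$$\mathbb P(f(0)=0)=\mathbb P(f\equiv0)\le\mathbb P(f(0)=0)^2.$$

This probability is less than one, so it is zero. By (6), $\mathbb P(A_p)\to0$. ■

### C. The empirical entropy test

The entropy test of [1] quantizes the scores into $m$ cells of equal volume. It is calibrated for uniform scores only, so Proposition 3 does not apply to it. In the Gaussian model every score is marginally uniform, which makes the Type II exponent in [1, Prop. 6] zero. In fact, quantization creates a floor of its own.

**Proposition 6.** *Fix $n\ge3$ and a quantizer with $m$ cells of equal volume. Suppose that cell $l$ contains a cap $\{u:\|u-u_l\|<\epsilon\}$, with $\|u_l\|=1$ and $0<\epsilon\le1$. Consider any sequence of tests on the quantized scores with level $\alpha$ for i.i.d. uniform scores. There are Gaussian models with average squared correlation at least $1/d-o(1)$ for which*

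$$\liminf_p\mathbb P_{\rm II}\ge(1-\alpha)\,c_n\epsilon^{d^2-1},$$

*where $c_n>0$ depends only on $n$.*

*Proof:* Draw $l_1,\dots,l_p$ independently and uniformly from $\{1,\dots,m\}$. Let $X_i=u_{l_i}^T\xi+\varepsilon_i/p$, where $\xi\in\mathbb R^d$ and the $\varepsilon_i$ are independent standard normal. The Gram matrix of $p$ unit vectors in $\mathbb R^d$ has squared Frobenius norm at least $p^2/d$, which gives the correlation bound.

Here $x_i=Gu_{l_i}+e_i/p$, with $G$ a standard normal $d\times d$ matrix. Write $G=t\mathbf I+G_0$ with $\operatorname{tr}G_0=0$. The event $\{t\ge1,\ \|G_0\|_F\le\epsilon/4\}$ has probability at least $c_n\epsilon^{d^2-1}$. Moreover, $\max_i\|e_i\|/p<\epsilon/4$ with probability tending to one. Both events are independent of the $l_i$.

On their intersection $\|U_i-u_{l_i}\|<\epsilon$ for all $i$, so the quantizer outputs $l_1,\dots,l_p$. These have exactly the null law. Averaging over the $l_i$ shows that some realization satisfies the bound. ■

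For well-shaped cells, $\epsilon$ is of order $m^{-1/(d-1)}$, and the floor is at least of order $m^{-n}$. We do not claim that this order is sharp.

## IV. Examples

Take $n=3$, the smallest sample size simulated in [1]. Then $k=3$, the only moment condition in (4) is $\mathbb Ez=0$, and $q(\delta)=\delta^2/(1+\delta^2)$. Consider any sequence of tests with vanishing Type I error on $\mathcal H_0$.

Let $z$ equal $1$ with probability $2/3$ and $-2$ otherwise, so that $\delta=1/2$. The average correlation in (11) tends to $\frac49(2^{-1/2}-5^{-1/2})^2>0.03$. By (13), the floor at $\gamma=0.015$ is at least $1/5$.

Next let $z$ equal $2$ with probability $5/6$ and $-10$ otherwise. The limiting average correlation now exceeds $1/3$. Yet, for suitable loadings, it is missed with probability at least $1/101-o(1)$.

## V. Conclusion

For fixed $n\ge3$ and Gaussian alternatives with signal at least $\gamma\le1/2$, the squared distance test with a vanishing admissible threshold has the error floor (1). No test on the U-scores that is valid under arbitrary serial correlation improves on it, except in the constants. The best constants remain open. So do the upper bound for non-Gaussian elliptical alternatives and the range of eigenvalue bounds between Propositions 3 and 5.

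## References

[1] F. Bassi and A. O. Hero, "Large scale correlation detection," in *Proc. IEEE Int. Symp. Inf. Theory*, 2012.

[2] A. O. Hero and B. Rajaratnam, "Large scale correlation screening," *J. Amer. Statist. Assoc.*, vol. 106, pp. 1540–1552, 2011.

[3] M. H. Pesaran, "General diagnostic tests for cross section dependence in panels," CESifo Working Paper 1229, 2004.

[4] M. H. Pesaran, A. Ullah, and T. Yamagata, "A bias-adjusted LM test of error cross-section independence," *Econometrics J.*, vol. 11, 2008.

[5] A. Juodis and S. Reese, "The incidental parameters problem in testing for remaining cross-section correlation," *J. Bus. Econ. Statist.*, vol. 40, 2022.

[6] B. H. Baltagi, C. Kao, and B. Peng, "Testing cross-sectional correlation in large panel data models with serial correlation," *Econometrics*, vol. 4, 2016.

[7] T. T. Cai and Z. Ma, "Optimal hypothesis testing for high dimensional covariance matrices," *Bernoulli*, vol. 19, 2013.

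[8] D. Leung and Q. Shao, "Asymptotic power of Rao's score test for independence in high dimensions," *Bernoulli*, vol. 25, pp. 241–263, 2019.

[9] E. Arias-Castro, S. Bubeck, and G. Lugosi, "Detecting positive correlations in a multivariate sample," *Bernoulli*, vol. 21, pp. 209–241, 2015.

[10] H. Hotelling, "New light on the correlation coefficient and its transforms," *J. Roy. Statist. Soc. B*, vol. 15, 1953.

[11] T. W. Anderson, *An introduction to multivariate statistical analysis*, 3rd ed. Wiley, 2003.

[12] O. Lepski, A. Nemirovski, and V. Spokoiny, "On estimation of the $L_r$ norm of a regression function," *Probab. Theory Relat. Fields*, vol. 113, 1999.

[13] D. Nualart, *The Malliavin calculus and related topics*, 2nd ed. Springer, 2006.

[14] D. M. Kane, "A small PRG for polynomial threshold functions of Gaussians," in *Proc. IEEE FOCS*, 2011.

[15] S. Janson, *Gaussian Hilbert spaces*. Cambridge Univ. Press, 1997.

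[16] I. Diakonikolas, P. Gopalan, R. Jaiswal, R. A. Servedio, and E. Viola, "Bounded independence fools halfspaces," *SIAM J. Comput.*, vol. 39, 2010.

## Appendix

The first lemma uses the duality between moment matching and polynomial approximation, as in [12].

**Lemma 7.** *For odd $k\ge3$ and $\delta=\sinh\theta>0$, there is a nonzero, finitely valued random variable $z$ that satisfies (4) and*

$$\mathbb E\frac z{\sqrt{1+z^2}}\ge\max\Big\{\frac{e^{-(2k-2)\theta}}{12},\ 1-4(k\delta)^{2/3}\Big\}. \tag{19}$$

*Proof:* Let $h(t)=t/\sqrt{1+t^2}$ and $I=[-1/\delta,1/\delta]$. Let $Q$ be a best uniform approximation to $h$ on $I$ among odd polynomials of degree at most $k-2$, and let $E\le1$ be its error. We first show that $E$ is at least the right side of (19).

The polynomial $P(t)=(1+t^2)Q(t)^2-t^2$ has degree at most $2k-2$, and $P(\mathrm i)=1$. On $I$ we have $P=(1+t^2)(Q-h)(Q+h)$, so $|P|\le3E(1+t^2)$. Put $r=e^{-\theta}$ and $t(\zeta)=(\zeta-\zeta^{-1})/(2\mathrm i\delta)$. For $|\zeta|=1$,

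$$t(\zeta)\in I,\qquad1+t(\zeta)^2=\frac{|1-r^2\zeta^2|^2}{(1-r^2)^2}.$$

Hence the function

$$\Phi(\zeta)=\zeta^{2k-2}P(t(\zeta))\frac{(1-r^2)^2}{(1-r^2\zeta^2)^2}$$

is holomorphic on the closed unit disc, and $|\Phi|\le3E$ on its boundary. Since $t(r)=\mathrm i$, the maximum principle gives $3E\ge r^{2k-2}/(1+r^2)^2$. This proves the first bound.

For the second, we may assume $k\delta\le1$. Since $|Q|\le2$ on $I$ and $Q(0)=0$, Bernstein's inequality for the trigonometric polynomial $Q(\delta^{-1}\sin\varphi)$ gives

$$|Q(t)|\le2k\arcsin(\delta t)\le\pi k\delta t,\qquad0\le t\le1/\delta.$$

Also $h(t)\ge1-1/(2t^2)$ for $t>0$. Taking $t=(k\delta)^{-1/3}$ yields $E\ge1-4(k\delta)^{2/3}$.

By the Hahn–Banach and Riesz theorems, some signed measure $\lambda$ on $I$, of total variation one, annihilates the odd polynomials of degree at most $k-2$ and has $\int h\,d\lambda=E$. Let the law of $z$ be $\lambda^+$ plus the reflection of $\lambda^-$. Then (4) holds and $\mathbb Eh(z)=E$. By Carathéodory's theorem, a finitely supported law has the same values of these expectations. Conditioning on $z\ne0$ preserves (4) and does not decrease $\mathbb Eh(z)$. ■

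The next two lemmas give a dimension-free form of a known principle: derivatives of a Gaussian functional vanish almost surely on its zero set [13, Sec. 1.3]. The use of Gaussian rotations to compare a function with its derivatives follows [14].

**Lemma 8.** *Let $f_p$ be stationary real processes with smooth $2\pi$-periodic paths and $\sup_p\mathbb E|f_p''(0)|<\infty$. Let $A_p$ be any events. If $1_{A_p}f_p(0)\to0$ in probability, then $1_{A_p}f_p'(0)\to0$ in probability.*

*Proof:* For $\epsilon>0$, the derivative of $\epsilon\arctan(f_p/\epsilon)\arctan f_p'$ integrates to zero over a period. By stationarity,

$$\mathbb E\frac{f_p'(0)\arctan f_p'(0)}{1+f_p(0)^2/\epsilon^2}\le\frac{\pi\epsilon}2\,\mathbb E|f_p''(0)|.$$

For $\eta>0$ it follows that

$$\mathbb P\big(A_p,\ |f_p'(0)|\ge\eta\big)\le\mathbb P\big(A_p,\ |f_p(0)|>\epsilon\big)+\frac{\pi\epsilon\,\mathbb E|f_p''(0)|}{\eta\arctan\eta}.$$

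Let $p\to\infty$ and then $\epsilon\to0$. ■

**Lemma 9.** *In the setting of the proof of Proposition 4, for every integer $l\ge0$ with $2l+1\le d-2$, the following quantity is negligible:*

$$V_l=\frac1{p^2}\sum_{i,j}(w_iw_j)^{2l+1}R_{ij}\,(1+2R_{ij}^2)^l.$$

*Proof:* Let $y^{(0)},y^{(1)},\dots$ be independent $N(0,R)$ vectors, independent of the data. Define

$$b_i^{(l)}=y_i^{(0)}\prod_{h=1}^l\big(y_i^{(h)}\big)^2,\qquad M_l=\frac1p\sum_ib_i^{(l)}w_i^{2l+1}.$$

We first show by induction that $M_l$ is negligible.

Fix $r\le d$, and let $y$ be one of the auxiliary vectors. Obtain $x_i(t)$ from $x_i$ by replacing its $r$-th coordinate $x_{ri}$ with $x_{ri}\cos t+y_i\sin t$. Almost surely no $x_i(t)$ ever vanishes, since its other coordinates are unchanged.

Let $\psi$ be smooth away from the origin and homogeneous of degree $-a\le0$. Let the vector $(b_i)_i$ be independent of the data and $y$ jointly, with $\mathbb E|b_i|\le1$. Then

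$$f_r(t)=\frac1p\sum_ib_i\,\psi(x_i(t))$$

is stationary, smooth and periodic. At $t=0$, the $s$-th derivative of $\psi(x_i(t))$ is bounded by a constant times $\sum_{h=1}^s\|x_i\|^{-a-h}(\|x_i\|+|y_i|)^h$. Since $x_i\sim N(0,\mathbf I_d)$,

$$\sup_p\mathbb E|f_r^{(s)}(0)|<\infty\quad\text{if }a+s<d. \tag{20}$$

For the base case, take $b_i=1$, $y=y^{(0)}$ and $\psi(x)=x_r/\|x\|$. Then $f_r(0)$ is a coordinate of $S/p$, and so is negligible. As $d\ge3$, (20) and Lemma 8 show that $f_r'(0)$ is negligible. The identity $\operatorname{div}(x/\|x\|)=(d-1)/\|x\|$ gives $\sum_rf_r'(0)=(d-1)M_0$.

Suppose now that $M_l$ is negligible and $2l+3\le d-2$. Take $a=2l+1$, $\psi(x)=\|x\|^{-a}$, $b_i=b_i^{(l)}$ and $y=y^{(l+1)}$, so that $f_r(0)=M_l$. Since $a+3<d$, Lemma 8 applies first to $f_r$ and then to $f_r'$. Hence

$$f_r''(0)=\frac1p\sum_ib_i\big(y_i^2\,\partial_r^2\psi(x_i)-x_{ri}\,\partial_r\psi(x_i)\big)$$

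is negligible. We have $\sum_r\partial_r^2\psi=a(a+2-d)\|x\|^{-a-2}$ and $x^T\nabla\psi=-a\psi$. Therefore

$$\sum_rf_r''(0)=a(a+2-d)M_{l+1}+aM_l.$$

The first coefficient is nonzero, so $M_{l+1}$ is negligible.

Finally, condition on the data. Then $M_l$ is a polynomial of degree at most $2l+1$ in Gaussian variables, and its second moment is $V_l$. By hypercontractivity [15, Ch. 5], its fourth moment is at most $9^{2l+1}V_l^2$. The Paley–Zygmund inequality shows that $M_l^2\ge V_l/2$ with conditional probability at least $9^{-2l-1}/4$. Since $A_p$ is determined by the data, for every $\eta>0$,

$$\mathbb P(A_p,\ V_l>\eta)\le4\cdot9^{2l+1}\,\mathbb P(A_p,\ M_l^2>\eta/2)\to0.\qquad ■$$

The last lemma follows the amplification method of [16], with an added zero at the origin.

**Lemma 10.** *There is a universal $C_0\ge8$ with the following property. For all integers $K,L\ge1$, some odd polynomial $Q$ of degree at most $C_0KL$ is divisible by $s^{2L+1}$ and satisfies $|Q|\le1$ on $[-1,1]$ and $Q\ge1-4^{-L}$ on $[1/K,1]$.*

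*Proof:* By Jackson's theorem, a $K$-Lipschitz function on $[-1,1]$ lies within $1/120$ of a polynomial of degree $O(K)$. Apply this to $\max\{-1,\min\{1,Ks\}\}$, take the odd part, and divide by $121/120$. The result $Q_0$ is odd, with $|Q_0|\le1$ on $[-1,1]$ and $Q_0\ge59/60$ on $[1/K,1]$. Let

$$F(s)=\frac{\int_0^s(t^2(1-t^2))^L\,dt}{\int_0^1(t^2(1-t^2))^L\,dt}.$$

This polynomial is odd, has degree $4L+1$, is divisible by $s^{2L+1}$, and maps $[-1,1]$ into itself. By Jensen's inequality the denominator is at least $(2/15)^L$. On $[59/60,1]$ the integrand is at most $30^{-L}$, so $1-F\le4^{-L}$ there. Take $Q=F\circ Q_0$. ■
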